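# The Noise Floor of the Mixing Mechanism: A Sharp Privacy Threshold for Sign, Sparse and Quantized Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The privacy of a noisy Gaussian sketch is governed by the sum of the noise variance and the smallest eigenvalue of the Gram matrix, so well-spread data needs no noise. We determine how far this extends to sketches with independent entries on a grid of spacing $\Delta$, such as random signs, sparse signs and rounded Gaussians. For a sketch with $k$ rows and Gram matrices of condition number at most $\kappa$, there is a sharp threshold at noise variance $\frac{\Delta^2}{4\pi^2}\log(k\kappa/\Delta^4)$. Below it, an explicit attack detects a record with probability tending to one, however large the smallest eigenvalue is. Above it, the sketch attains the Rényi differential privacy curve of the Gaussian sketch, including its leading constant, on arbitrary real data in every dimension.

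## 1 Introduction

Random sketches compress a dataset, and when they are kept secret they can also provide differential privacy (DP). For a data matrix $X\in\mathbb R^{n\times d}$ with rows of norm at most one, consider

$$\mathcal M(X)=\mathsf SX+\sigma\xi,\tag{Mix}$$

where $\mathsf S\in\mathbb R^{k\times n}$ has i.i.d. centered entries of variance one and $\xi$ has i.i.d. standard Gaussian entries.

Lev et al. (2025) analyzed the case of Gaussian $\mathsf S$, which they call GaussMix. If $X^\top X\succeq\lambda I$, its Rényi privacy loss of order $\alpha$ is about $k\alpha/(4\gamma^2)$, where $\gamma=\sigma^2+\lambda$. Constant privacy thus requires $\gamma$ of order $\sqrt k$, and the data can supply all of it. They propose extending this framework to cheaper projections. We ask how much of $\gamma$ the data can supply when the entries of $\mathsf S$ are discrete.

**Intuition for the noise floor.** Suppose the entries of $\mathsf S$ lie in $\Delta\mathbb Z$, and all records but one have integer inner product with a vector $t$. Projecting the output on $t$ and reducing modulo $\Delta$ then erases those records. Only the added noise protects the last one, and it damps the remaining signal by $e^{-2\pi^2\sigma^2/\Delta^2}$. Ill-conditioned data admits about $\kappa$ such directions that all see the same record, which gives an attacker $k\kappa$ weak observations. Most of our work goes into proving that no dataset leaks substantially more.

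**Contributions.**

- **A lower bound on the noise.** The guarantee of Lev et al. fails for every fixed grid sketch (Theorem 1). If only the smallest eigenvalue is constrained, the noise variance must be $\Omega(\sqrt k)$, as if $\lambda$ were zero.
- **A matching Rényi-DP analysis.** Noise logarithmic in the condition number restores the Gaussian guarantee (Theorem 2). For random signs, the transition from no privacy to Gaussian privacy occurs at $\pi^2\sigma^2=\log(k\kappa)\pm O(\log\log(k\kappa))$ (Corollary 1).
- **Consequences for sparse sketches and regression.** We obtain the asymptotically exact tradeoff between density and noise for sparse signs, and a private least-squares algorithm whose sketch needs only additions and subtractions.

**Organization of the paper.** Sections 2 and 3 cover earlier work and definitions. Section 4 states the bounds and sketches their proofs, and Section 5 applies them. The appendices give the complete proofs for Section 4.

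## 2 Related Work

Blocki et al. (2012) proved that a Gaussian Johnson–Lindenstrauss transform is private on data with large singular values, and asked about other transforms. Sheffet (2019) and Lev et al. (2025) sharpened the Gaussian analysis. Upadhyay (2014) gave counterexamples for several noiseless sparse transforms and proposed a fast alternative. The fast mixing mechanism of Lev et al. (2026) follows a public fast transform with a dense Gaussian sketch, and matches GaussMix up to a constant factor in favorable regimes.

For noisy sketches, Kenthapadi et al. (2013) and Li and Li (2023) calibrate to the sensitivity of $\mathsf SX$, which makes $\sigma^2$ proportional to $k$ in our normalization. Das and Dasgupta (2025) use the secrecy of a record's hash and sign in a Rényi analysis. They condition on the other records' randomness, so their bound cannot benefit from $\lambda$. We know of no earlier analysis in which a sign sketch attains the Gaussian curve on arbitrary real data.

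The exponential damping above is lattice smoothing (Micciancio and Regev, 2007), and attacks on discretized mechanisms go back to Mironov (2012). Sums of discrete noise are well understood on a fixed lattice (Agrawal et al., 2013; Agarwal et al., 2018), but our records need not lie on one.

Our proofs borrow three ideas. Writing a score as a conditional expectation along a least-norm representation comes from Fisher information inequalities (Zamir, 1998). Reusing one Gaussian vector for discrete steps in many directions is inspired by Liu et al. (2022). The correspondence between power series and Hermite expansions is classical (Janson, 1997).

## 3 Preliminaries

**Basic notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The class $\mathcal X(\lambda,\Lambda)$ consists of the matrices, of any shape, with rows of norm at most one and $\lambda I\preceq X^\top X\preceq\Lambda I$. Throughout, $\gamma=\sigma^2+\lambda$.

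**Differential privacy.** Two matrices are *neighbors* if one is obtained by zeroing a row of the other. The Rényi-DP (RDP) curve of (Mix) on $\mathcal X(\lambda,\Lambda)$ is

$$\varepsilon(\alpha)=\sup D_\alpha(\mathcal M(X)\,\|\,\mathcal M(X')),\qquad D_\alpha(P\|Q)=\tfrac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha,$$

with the supremum over ordered pairs of neighbors in the class. On these pairs the mechanism is $\big(\varepsilon(\alpha)+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-DP (Mironov, 2017). In the other direction, $(\varepsilon,\delta)$-DP bounds the total variation distance (TV) by $1-e^{-\varepsilon}(1-\delta)$.

**Proposition 1** (Lev et al., 2025, Lemma 1). *For Gaussian $\mathsf S$ and $1<\alpha<\gamma$,*

$$\varepsilon(\alpha)\le\varphi(\alpha;k,\gamma):=\frac{k}{2(\alpha-1)}\log\frac{(1-1/\gamma)^\alpha}{1-\alpha/\gamma}.$$

For fixed $\alpha$ and $\gamma\to\infty$, this bound equals $(1+o(1))k\alpha/(4\gamma^2)$.

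**Definition 1.** Let $M\ge1$. A law $\nu$ with mean zero and variance one is a *$(\Delta,M)$-grid law* if its support is an arithmetic progression of step $\Delta$ inside $[-M\Delta,M\Delta]$, and each atom has mass at least $1/(M\Delta^2)$.

Unit variance forces $M\Delta\ge1$. Random signs form a $(2,1)$-grid law. Sparse signs of density $p\le2/3$ take each of the values $\pm p^{-1/2}$ with probability $p/2$ and are otherwise zero. They form a $(p^{-1/2},2)$-grid law. A clipped, rounded and standardized Gaussian is a grid law for some $M$. From now on, the entries of $\mathsf S$ are i.i.d. from a $(\Delta,M)$-grid law.

## 4 Rényi-DP Analysis of Mixing on a Grid

We begin with the obstruction.

**Theorem 1.** *Let $\sigma\ge M\Delta$, $\lambda\ge1$ and $\kappa\ge8$. For every integer $1\le m\le\kappa$, there are neighbors $X,X'\in\mathcal X(\lambda,\kappa\lambda)$ with $m+1$ columns such that*

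$$\mathrm{TV}(\mathcal M(X),\mathcal M(X'))\ge1-\frac{804\,\sigma^4}{k}\left(1+\frac{e^{4\pi^2\sigma^2/\Delta^2}}{m}\right).$$

*Proof sketch.* The target record is $e_0$. The other records are copies of $e_1,\dots,e_m$ and of a unit vector orthogonal to every $t_j=e_j+\beta e_0$, for a small $\beta$. Modulo the grid, each projection on $t_j$ contains only the target and the noise. The attack sums the cosines of these $km$ residues. See Appendix B. ∎

The next theorem shows that, up to lower-order terms, discreteness costs only a correction of this kind.

**Theorem 2.** *There is a constant $C$, depending only on $M$, with the following property. Let $\sigma\ge C\Delta$, and define $\Gamma$ by*

$$\frac1\Gamma=\frac1\gamma+\frac{\sigma^2}{\Delta^4}\sqrt{\frac\Lambda\gamma}\;e^{-2\pi^2\sigma^2/\Delta^2}.$$

*Then on $\mathcal X(\lambda,\Lambda)$, for all $1<\alpha\le C^{-1}(\Gamma/\Delta^2)^{1/4}$,*

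$$\varepsilon(\alpha)\le\left(1+\frac{C\Delta}{\sigma}+C\alpha\Big(\frac{\Delta^2}{\Gamma}\Big)^{1/4}\right)\frac{k\alpha}{4\Gamma^2}.$$

*Proof sketch.* Write the target as a combination of the other records with small coefficients. A small shift along one record can be imitated by reweighting that record's sketch entry in a way that depends on the noise. In the Laplace domain, this amounts to dividing by $e^{\Delta w}-1$. The nearest nonzero roots are $\pm2\pi\mathrm i/\Delta$, so an optimally truncated quotient leaves an error of about $e^{-2\pi^2\sigma^2/\Delta^2}$. The Schur product theorem sums these errors over all records at a cost of $\sqrt{\Lambda/\gamma}$. This bounds the $\chi^2$ divergence, and a separate moment estimate extends the bound to order $\alpha$. See Appendix C. ∎

**Corollary 1.** *Fix $M$ and let $k\to\infty$. The law $\nu$ and the parameters $\sigma$, $\lambda\ge1$ and $\kappa\ge8$ may vary with $k$, subject to $\Delta^2\log(k\kappa)=o(\sqrt k)$. Put $K=k\kappa/\Delta^4$. On $\mathcal X(\lambda,\kappa\lambda)$:*

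1. *If $4\pi^2\sigma^2/\Delta^2\le\log K-3\log\log K$, some neighbors have outputs at total variation distance $1-o(1)$.*
2. *If $4\pi^2\sigma^2/\Delta^2\ge\log K+3\log\log K$ and $\gamma=\Theta(\sqrt k)$, then $\varepsilon(\alpha)=(1+o(1))\,\varphi(\alpha;k,\gamma)$ for each fixed $\alpha>1$.*

The proof is in Appendix D. The assumption on $\Delta$ keeps the threshold below $\sqrt k$, the variance at which the noise alone provides privacy.

**Comparison to existing literature.** Take random signs, constant privacy parameters, $\lambda=\Theta(\sqrt k)$, and $n$ polynomial in $k$. Sensitivity calibration uses variance of order $k$. An analysis that credits only the target's secret column needs order $\sqrt k$. Corollary 1 shows that the correct order is $\log k$. One could instead smooth each entry of $\mathsf S$ separately with Gaussian noise of variance about $\Delta^2$. Simulating this at the output takes variance $\Delta^2\Lambda$, whereas Theorem 2 pays only the logarithm of $\Lambda$.

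**Usage without a bound on the largest eigenvalue.** For datasets with $n$ rows, Theorem 2 applies with $\Lambda=n$. Some dependence of this kind is necessary. Taking $\kappa\ge m\ge e^{4\pi^2\sigma^2/\Delta^2}$ in Theorem 1 gives distance at least $1-1608\sigma^4/k$, for every $\lambda$. For a fixed grid law, any guarantee that depends only on $(k,\sigma,\lambda)$, as Proposition 1 does, therefore requires $\sigma^2=\Omega(\sqrt k)$.

## 5 Applications

### 5.1 Sparse Sketches

Sparse signs of density $p$ update $kp$ output rows per record on average. Under the hypotheses of Corollary 1, the threshold is

$$(\text{updates per record})\times\sigma^2=(1+o(1))\,\frac{k}{4\pi^2}\log(kp^2\kappa).$$

For example, let $n$ be polynomial in $k$ and $\lambda=\Theta(\sqrt k)$. Then $\sqrt k\log^2k$ updates per record give the Gaussian privacy curve with $\sigma^2=o(\lambda)$. GaussMix uses $k$ updates.

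Quadratic forms remain asymptotically as accurate. Put $\Sigma=X^\top X+\sigma^2I$, fix $u\ne0$, and let $a_i=\langle x_i,u\rangle/\sqrt{u^\top\Sigma u}$. The ratio $|\mathcal M(X)u|^2/(k\,u^\top\Sigma u)$ has mean one. Since $a_i^2\le1/\gamma$ and $\sum_i a_i^2\le1$, its variance is

$$\frac{2+(p^{-1}-3)\sum_ia_i^4}{k}\le\frac{2+1/(p\gamma)}{k}.$$

The Gaussian value is $2/k$, and $p\gamma\to\infty$ above the threshold.

### 5.2 Differentially Private Ordinary Least Squares

Let $Z=[X,Y]\in\mathbb R^{n\times(d+1)}$ belong to $\mathcal X(\lambda,n)$ for a public $\lambda\ge0$. Let $\theta^*$ minimize $L_{X,Y}(\theta)=|Y-X\theta|^2$. The algorithm is as follows, with $C'$ a sufficiently large constant depending only on $M$.

1. Set $\gamma_0=2\sqrt{k\log(1/\delta)}/\varepsilon$ and $\sigma^2=\max\{\gamma_0-\lambda,\ C'\Delta^2\log(n\gamma_0)\}$.
2. Compute $[\widetilde X,\widetilde Y]=\mathsf SZ+\sigma\xi$.
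3. Return a minimizer $\widehat\theta$ of $|\widetilde Y-\widetilde X\theta|^2$.

**Theorem 3.** *If $\varepsilon\le\log(1/\delta)$ and $\gamma_0\ge C'\Delta^2(\log(1/\delta)/\varepsilon)^4$, the algorithm is $(\varepsilon,\delta)$-DP on this class. For random signs, there is a universal $c_0$ such that if $\chi\in(0,1)$ and $k\chi^2\ge c_0d$, then with probability at least $1-2e^{-k\chi^2/c_0}$,*

$$L_{X,Y}(\widehat\theta)\le(1+\chi)^2\big(L_{X,Y}(\theta^*)+\sigma^2(1+|\theta^*|^2)\big).$$

*Proof.* Apply Theorem 2 with $\Lambda=n$ and $\alpha=1+2\log(1/\delta)/\varepsilon\le3\log(1/\delta)/\varepsilon$. For large $C'$, its hypotheses hold, $1/\Gamma\le5/(4\gamma_0)$, and the prefactor is at most $3/2$. Hence $\varepsilon(\alpha)\le\frac32\cdot\frac{25}{16}\cdot\frac{3\varepsilon}{16}<\varepsilon/2$. Conversion to DP adds $\varepsilon/2$.

Now put $\Sigma=Z^\top Z+\sigma^2I$. For random signs, the rows of $[\widetilde X,\widetilde Y]\Sigma^{-1/2}$ are independent, centered, isotropic and $O(1)$-subgaussian. Its singular values therefore lie in $\sqrt k\pm O(\sqrt d+t)$ with probability $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.6.1). For $t^2=k\chi^2/c_0$, the ratio of the largest to the smallest is at most $1+\chi$. Thus $\widehat\theta$ minimizes $(-\theta,1)^\top\Sigma(-\theta,1)=L_{X,Y}(\theta)+\sigma^2(1+|\theta|^2)$ up to a factor $(1+\chi)^2$. ∎

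When the logarithmic term is at most $\gamma_0$, this recovers the bound of Lev et al. (2025, Theorem 3) with a sign sketch.

## 6 Discussion and Conclusion

For grid sketches, the data can replace all of the noise except a floor set by the spacing, the sketch size and the condition number. Three questions remain open.

- The sharp attack uses dimension about $\kappa$. For smaller $d$, Theorem 1 gives the floor with $d-1$ in place of $\kappa$, and we do not know whether that much noise suffices.
- We have not computed the constant in Theorem 2, which numerical calibration would require.
- The upper bound uses independent entries, so it does not cover Hadamard sketches or sketches with a fixed number of nonzeros per column.

## References

- N. Agarwal, A. T. Suresh, F. Yu, S. Kumar, H. B. McMahan. cpSGD: Communication-efficient and differentially-private distributed SGD. NeurIPS, 2018.
- S. Agrawal, C. Gentry, S. Halevi, A. Sahai. Discrete Gaussian leftover hash lemma over infinite domains. ASIACRYPT, 2013.
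- J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS, 2012.
- S. Das, A. Dasgupta. Private sparse sketches for linear regression. arXiv:2511.07365, 2025.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.
- W. B. Johnson, G. Schechtman, J. Zinn. Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. *Ann. Probab.*, 1985.
- K. Kenthapadi, A. Korolova, I. Mironov, N. Mishra. Privacy via the Johnson–Lindenstrauss transform. *J. Privacy and Confidentiality*, 2013.
- O. Lev, V. Srinivasan, M. Shenfeld, K. Ligett, A. Sekhari, A. C. Wilson. The Gaussian mixing mechanism: Rényi differential privacy via Gaussian sketches. arXiv:2505.24603, 2025.
- O. Lev, M. Shenfeld, V. Srinivasan, K. Ligett, A. C. Wilson. The fast mixing mechanism for differential privacy. arXiv:2605.30600, 2026.
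- P. Li, X. Li. Differential privacy with random projections and sign random projections. arXiv:2306.01751, 2023.
- Y. P. Liu, A. Sah, M. Sawhney. A Gaussian fixed point random walk. ITCS, 2022.
- D. Micciancio, O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 2007.
- I. Mironov. On significance of the least significant bits for differential privacy. CCS, 2012.
- I. Mironov. Rényi differential privacy. CSF, 2017.
- O. Sheffet. Old techniques in differentially private linear regression. ALT, 2019.
- J. Upadhyay. Randomness efficient fast-Johnson-Lindenstrauss transform with applications in differential privacy and compressed sensing. arXiv:1410.2470, 2014.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- R. Zamir. A proof of the Fisher information inequality via a data processing argument. *IEEE Trans. Inf. Theory*, 1998.

## Appendix A: Notation

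The letter $C$ denotes constants that depend only on $M$ and may change between occurrences. Put

$$s=\frac\sigma\Delta,\qquad v=\frac1{\Delta^2},\qquad\rho=e^{-2\pi^2s^2},\qquad\zeta=\rho\sqrt{\frac\Lambda\gamma},\qquad\omega_0^2=\frac1{v\gamma},\qquad\omega^2=\omega_0^2+s^2\zeta.$$

Then $v\le M^2$, $\omega_0\le1/s$ and $v\omega^2=1/\Gamma$.

## Appendix B: Proof of Theorem 1

**The datasets.** Index the coordinates by $0,\dots,m$, and set

$$\beta=\frac1{2\pi s},\qquad u=\frac{e_0-\beta\sum_{j=1}^me_j}{\sqrt{1+\beta^2m}},\qquad N=\lceil2\lambda(1+\beta^2m)\rceil.$$

Let $X'$ have a zero first row, followed by $N$ copies of each of $e_1,\dots,e_m,u$. Let $X$ be the same matrix with first row $e_0$.

The extreme eigenvalues of the Gram matrix of $e_1,\dots,e_m,u$ are $1\pm\sqrt{1-(1+\beta^2m)^{-1}}$. Since $\beta^2<1/39$,

$$\lambda_{\min}(X'^\top X')\ge\frac N{2(1+\beta^2m)}\ge\lambda,\qquad\lambda_{\max}(X^\top X)\le2N+1\le\Big(7+\frac{4\kappa}{39}\Big)\lambda\le\kappa\lambda.$$

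So both matrices lie in $\mathcal X(\lambda,\kappa\lambda)$.

**The test.** Fix an atom $a$ of $\nu$, and let $t_j=e_j+\beta e_0$, so that $\langle t_j,u\rangle=0$. From the output rows $\mathsf Y_1,\dots,\mathsf Y_k$, compute

$$\mathsf T=\sum_{i=1}^k\sum_{j=1}^m\cos\Big(\frac{2\pi}\Delta\big(\langle t_j,\mathsf Y_i\rangle-Na\big)\Big).$$

Let $b=1$ for input $X$ and $b=0$ for input $X'$. Modulo $2\pi$, the argument of the cosine equals $2\pi s\,\xi_{ij}+\xi_{i0}+b\,\mathsf S_{i1}/\sigma$. Given $\mathsf S$ and $\xi_{i0}$, the $m$ cosines in row $i$ are independent, each with mean $\rho\cos(\xi_{i0}+b\mathsf S_{i1}/\sigma)$. Therefore

$$\mathbb E[\mathsf T\mid\mathsf S]=m\rho e^{-1/2}\sum_i\cos(b\mathsf S_{i1}/\sigma),\qquad\operatorname{Var}(\mathsf T\mid\mathsf S)\le k(m+m^2\rho^2).$$

We have $|\mathsf S_{i1}|\le\sigma$ and $\sigma\ge1$. By Chebyshev's inequality, $\sum_i\mathsf S_{i1}^2\ge k/2$ except with probability $4\sigma^2/k\le4\sigma^4/k$. On this event, the inequality $1-\cos t\ge t^2/3$ for $|t|\le1$ shows that the conditional mean for $b=1$ is smaller than that for $b=0$ by at least $km\rho/(10\sigma^2)$.

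Declare $b=1$ when $\mathsf T<km\rho\,(e^{-1/2}-1/(20\sigma^2))$. On the same event, Chebyshev's inequality bounds each conditional error probability by $\frac{400\sigma^4}k\big(1+\frac1{m\rho^2}\big)$. For $b=0$ this bound holds for every $\mathsf S$. Adding the three error terms proves the theorem. ∎

## Appendix C: Proof of Theorem 2

### C.1 Reduction to one row

Let $x$ be the differing record and let $x_1,\dots,x_n$ be the rows of the matrix $X'$ in which it is zeroed. The output rows are i.i.d. After division by $\Delta$, a row of $\mathcal M(X')$ is

$$\mathsf Y=\sum_ir_ix_i+y,\qquad y\sim\mathcal N(0,s^2I).$$

Here the $r_i$ are independent copies of a centered variable $r$ with variance $v$ and $|r|\le M$. Its support is a progression of step one, with atoms of mass at least $v/M$.

Let $f$ be the density of $\mathsf Y$, and put $\mathsf L_a=f(\mathsf Y-ax)/f(\mathsf Y)$. The likelihood ratio of the two row distributions is $\mathsf L=\sum_a\Pr(r=a)\,\mathsf L_a$.

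**Lemma 1.** *If $s\ge C$, then $\|\mathsf L-1\|_2\le(1+C/s)\,v\omega^2/\sqrt2$.*

**Lemma 2.** *If $s\ge1$ and $1\le t\le1/(C\sqrt\omega)$, then $\|\mathsf L-1\|_{12}\le Cv\omega$ and $\mathbb E\max(\mathsf L,1/\mathsf L)^t\le4$.*

*Proof of Theorem 2.* The hypothesis on $\alpha$ says that $\alpha\sqrt\omega$ is at most a small constant. By Hölder's inequality with exponents $4/3,8,8$, and the two lemmas,

$$\mathbb E\big[|\mathsf L-1|^3\max(\mathsf L,1/\mathsf L)^{\alpha+2}\big]\le C\|\mathsf L-1\|_2^{3/2}\|\mathsf L-1\|_{12}^{3/2}\le Cv^3\omega^{9/2}.$$

For $t\in\{\alpha,1-\alpha\}$ we have $t(t-1)=\alpha(\alpha-1)$, $|t-2|\le\alpha+1$ and $|t-3|\le\alpha+2$. Taylor's theorem at $1$, together with $\mathbb E\mathsf L=1$ and $v\le M^2$, gives

$$\mathbb E\mathsf L^t\le1+\frac{\alpha(\alpha-1)}4\Big(1+\frac Cs+C\alpha\sqrt\omega\Big)v^2\omega^4.$$

The two Rényi divergences between the full outputs are $\frac k{\alpha-1}\log\mathbb E\mathsf L^t$ for these two values of $t$. The theorem follows from $\log(1+z)\le z$. ∎

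Both lemmas use one representation of $x$. Let $b=(X'^\top X'+\sigma^2I)^{-1}x$, $c=X'b$ and $x_0=\sigma^2b$. Then $|b|\le1/\gamma$ and $|c|^2+|x_0|^2/\sigma^2=\langle b,x\rangle\le1/\gamma$. Consequently,

$$x=x_0+\sum_ic_ix_i,\qquad\frac{|c|^2}v+\frac{|x_0|^2}{s^2}\le\omega_0^2,\qquad\frac{|c_i|}v\le\omega_0^2,\qquad|x_0|\le1.\tag{1}$$

For adjacent atoms $a$ and $a+1$, define

$$\eta_a(r)=\frac{\mathbf 1\{r=a+1\}}{\Pr(r=a+1)}-\frac{\mathbf 1\{r=a\}}{\Pr(r=a)}.$$

Then $\mathbb E[\eta_a(r)F(r)]=F(a+1)-F(a)$ for every $F$. In particular $\eta_a$ is centered. Also $|\eta_a|\le M/v$ and $\mathbb E\eta_a^2\le2M/v$.

### C.2 Proof of Lemma 1

**Step 1: From likelihood ratios to power series.** For $z\in\mathbb R^d$, write $w_i=\langle x_i,z\rangle$, $\ell=\langle x,z\rangle$ and $\ell_0=\langle x_0,z\rangle$. Thus $\ell=\ell_0+\sum_ic_iw_i$. Let $\mu(w)=\mathbb Ee^{rw}$.

Consider entire power series $A(z)$ whose real coefficients may depend on $r_1,\dots,r_n$. Identify the part of degree $j$ with a symmetric tensor, and let $[A]_j$ be the root mean square of its Hilbert–Schmidt norm. Define

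$$\|A\|^2=\sum_jj!\,s^{-2j}[A]_j^2.$$

Replace each monomial $\prod_lz_l^{j_l}$ by $\prod_ls^{-j_l}\mathrm{He}_{j_l}(y_l/s)$, where $\mathrm{He}_j$ is the monic Hermite polynomial. If $\|A\|<\infty$, this yields a random variable $\widetilde A$. Orthogonality and the generating function of the Hermite polynomials give

$$\|\widetilde A\|_2=\|A\|,\qquad\mathbb E_y[\widetilde Ae^{\langle y,z\rangle}]=A(z)e^{s^2|z|^2/2}.$$

Write $A\equiv A'$ if $\mathbb E[(A-A')(z)\,e^{\sum_ir_iw_i}]=0$ for all $z$. If $A\equiv\mu(\ell)-1$, then

$$\mathbb E[\widetilde Ae^{\langle\mathsf Y,z\rangle}]=(\mu(\ell)-1)\,\mathbb Ee^{\langle\mathsf Y,z\rangle}=\mathbb E[(\mathsf L-1)e^{\langle\mathsf Y,z\rangle}].$$

By uniqueness of Laplace transforms, $\mathsf L-1=\mathbb E[\widetilde A\mid\mathsf Y]$. Hence

$$A\equiv\mu(\ell)-1\quad\Longrightarrow\quad\|\mathsf L-1\|_2\le\|A\|.\tag{2}$$

**Step 2: Rules for estimating series.** Write $A=O_j(a)$ if $A$ has no terms of degree below $j$ and

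$$[A]_{j+l}\le a\,(2\pi)^{-j}\,C^{l+1}/l!\qquad\text{for all }l\ge0.$$

The constant is uniform in all indices. Set $J=\lfloor4\pi^2s^2\rfloor$ and $\tau_j=\sqrt{j!}\,(2\pi s)^{-j}$. We apply the following rules a bounded number of times to each term.

- **(R1)** If $A=O_j(a)$ and $A'=O_{j'}(a')$ depend on disjoint sets of the $r_i$, then $AA'=O_{j+j'}(aa')$. This holds because symmetrizing a tensor product does not increase its norm.
- **(R2)** If $A_i=O_j(a_i)$, and coefficients of different $A_i$ are orthogonal in $L^2$, then $\sum_iA_i=O_j((\sum_ia_i^2)^{1/2})$.
- **(R3)** If a one-variable series $R$ is $O_j(a)$, then so are $R(w_i)$ and $R(\ell)$. If moreover $R$ is deterministic and $j\ge1$, then $\sum_{i\in I}c_iR(w_i)=O_j(a\sqrt{\Lambda/\gamma})$ for every index set $I$.
- **(R4)** If $A=O_j(a)$ with $j\le J$, then $\|A\|\le Ca\tau_j$.

The first part of (R3) holds because the records have norm at most one. For the second, let $G=X'X'^\top\preceq\Lambda I$. The Schur product theorem gives $(\Lambda I-G)\circ G^{\circ(l-1)}\succeq0$ for $l\ge1$, where $\circ$ is the entrywise product. So the squared norm of $\sum_ic_ix_i^{\otimes l}$ is $c^\top G^{\circ l}c\le\Lambda|c|^2\le\Lambda/\gamma$. The same holds after zeroing any entries of $c$.

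For (R4), the triangle inequality and $(j+l)!\le j!\,(j+l)^l$ give

$$\|A\|\le Ca\tau_j\sum_{l\ge0}\frac{(C\sqrt{j+l}/s)^l}{l!}.$$

The sum is bounded because $\sqrt{j+l}/s\le2\pi+\sqrt l$.

The sequence $\tau_0,\dots,\tau_J$ is nonincreasing. Bounding all terms from $j=5$ onward by $\tau_5$, and applying Stirling's formula to $\tau_J$, yields

$$\sum_{j=1}^J(j+1)\tau_j\le\frac Cs,\qquad\sum_{j=2}^J\tau_j\le\frac C{s^2},\qquad\tau_J\le C\sqrt s\,\rho.\tag{3}$$

**Step 3: Division in one variable.** We claim that for every integer $h\ge1$ there are series $B_{h,0},\dots,B_{h,h}$ in $w$, with coefficients that are centered functions of $r$, and a deterministic series $R_h$, such that

$$w\mu(w)=\mathbb E\Big[\Big(\sum_{l=0}^hB_{h,l}(r,w)+R_h(w)\Big)e^{rw}\Big],\tag{4}$$

where $B_{h,0}=r/v$, $B_{h,l}=O_l(v^{-1/2})$ and $R_h=O_h(1)$.

Fix adjacent atoms $a$ and $a+1$, and set

$$P(w)=w\mu(w)-\mu'(w)/v,\qquad Q(w)=\mathbb E[\eta_a(r)e^{rw}]=e^{aw}(e^w-1).$$

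Since $|\mathbb Er^j|\le vM^{j-2}$ for $j\ge2$, the $j$th coefficients of $P$ and $Q$ are at most $C^{j+1}/j!$ in absolute value. Also $P(0)=P'(0)=0$, so $P/Q=\sum_{l\ge1}\beta_lw^l$ near zero.

In the disc $|w|\le3\pi$, the only possible poles of $P/Q$ are simple ones at $\pm2\pi\mathrm i$. Their residues, and the values of $P/Q$ on the boundary, are bounded by $C$. The residue theorem gives $|\beta_l|\le C(2\pi)^{-l}$.

The entire function $U=P-Q\sum_{l<h}\beta_lw^l$ has no terms of degree below $h$. Its coefficient of degree $h+j$ has absolute value at most

$$\frac{C^{h+j+1}}{h!\,j!}+\sum_{l<h}(2\pi)^{-l}\frac{C^{h-l+j+1}}{(h-l)!\,j!}\le(2\pi)^{-h}\,e^{2\pi C}\,\frac{C^{j+1}}{j!}.$$

Thus $U=O_h(1)$. Take

$$B_{h,l}=\eta_a(r)\beta_lw^l\quad(0<l<h),\qquad B_{h,h}=(e^{-rw}-\mu(-w))U,\qquad R_h=\mu(-w)U.$$

The right side of (4) is then $\mu'/v+Q\sum_{l<h}\beta_lw^l+U=w\mu$. The size bounds follow from (R1), $\mathbb E\eta_a^2\le2M/v$ and $v\le M^2$. This proves the claim.

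By independence, (4) lets us replace a factor $w_i$ by $\sum_lB_{h,l}(r_i,w_i)+R_h(w_i)$ while preserving $\equiv$, provided the remaining factor does not depend on $r_i$.

**Step 4: Expanding $\ell^2$.** For $0\le l\le J-1$ and $0\le l'\le J-l$, define

$$V_{il}=c_iB_{J-1,l}(r_i,w_i),\qquad W_{jll'}=c_jB_{J-l,l'}(r_j,w_j),$$

$$\mathcal R=\sum_ic_iR_{J-1}(w_i),\qquad\mathcal R_{il}=\sum_{j\ne i}c_jR_{J-l}(w_j).$$

The second truncation level depends on $l$, which keeps the total order at most $J$. Step 3 gives

$$\ell^2\equiv\ell\Big(\ell_0+\sum_{i,l}V_{il}+\mathcal R\Big),\qquad\ell_0\ell\equiv\ell_0\Big(\ell_0+\sum_{i,l}V_{il}+\mathcal R\Big),$$

$$V_{il}\,\ell\equiv V_{il}\Big(\ell_0+c_iw_i+\sum_{j\ne i}\sum_{l'}W_{jll'}+\mathcal R_{il}\Big).$$

Hence $\ell^2\equiv A$, where $A$ is the sum of the following terms, each summed over the indices $l,l'$ that appear in it.

| Term | Size |
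|---|---|
| $\ell_0^2$ | $O_2(s^2\omega_0^2)$ |
| $2\ell_0\sum_iV_{il}$ | $O_{l+1}(s\omega_0^2)$ |
| $\sum_{i\ne j}V_{il}W_{jll'}$ | $O_{l+l'}(\omega_0^2)$ |
| $\sum_ic_iw_iV_{il}$ | $O_{l+1}(\omega_0^2)$ |
| $(\ell+\ell_0)\mathcal R$ | $O_J(\sqrt{\Lambda/\gamma})$ |
| $\sum_iV_{il}\mathcal R_{il}$ | $O_J(\omega_0\sqrt{\Lambda/\gamma})$ |

The sizes follow from (1) and (R1)–(R3). In the third row, apply (R2) separately to $i<j$ and $i>j$. In the fourth, use $(\sum_ic_i^4/v)^{1/2}\le|c|^2/\sqrt v\le M\omega_0^2$.

The leading terms of the first three rows sum to

$$A_0=\ell_0^2+2\ell_0\sum_i\frac{c_ir_i}v+\sum_{i\ne j}\frac{c_ic_jr_ir_j}{v^2}.$$

Its three summands are orthogonal, so

$$\|A_0\|^2\le\frac{2|x_0|^4}{s^4}+\frac{4|x_0|^2|c|^2}{s^2v}+\frac{2|c|^4}{v^2}\le2\omega_0^4.$$

**Step 5: Conclusion.** The moment bounds on $r$ give $\mu(\ell)-1=\frac v2\ell^2\Psi(\ell)$, where $\Psi=O_0(1)$ and $\Psi-1=O_1(1)$. Since $\Psi$ is deterministic, $\mu(\ell)-1\equiv\frac v2\Psi A$.

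Write $\Psi A-A_0=(\Psi-1)A_0+\Psi(A-A_0)$. The table, (R1), (R4) and (3) give

$$\|\Psi A-A_0\|\le C\omega_0^2\Big(s^2\tau_3+s\sum_{j=2}^J\tau_j+\sum_{j=1}^J(j+1)\tau_j\Big)+C(1+J\omega_0)\sqrt{\tfrac\Lambda\gamma}\,\tau_J\le\frac{C\omega_0^2}s+Cs^{3/2}\zeta,$$

where we used $J\omega_0\le Cs$. For large $s$, the last term is at most $\sqrt2\,s^2\zeta$. Thus $\|\Psi A\|\le(\sqrt2+C/s)\omega^2$, and (2) proves the lemma. ∎

### C.3 Proof of Lemma 2

The hypothesis on $t$ lets us assume that $\omega$ is below a small constant. We first bound the score $\mathsf H=-\partial_xf(\mathsf Y)/f(\mathsf Y)$.

**Step 1: Integration by parts in one dimension.** Let $u\sim\mathcal N(0,\tau^2)$ be independent of $r$, with $\tau\ge1$ and density $p$. Poisson summation gives

$$\vartheta(u):=\sum_{j\in\mathbb Z}p(u+j)=1+2\sum_{j\ge1}e^{-2\pi^2j^2\tau^2}\cos(2\pi ju).$$

So $g=-\vartheta'/\vartheta$ is odd and $1$-periodic, with $|g|,|g'|\le Ce^{-2\pi^2\tau^2}$.

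The integer translates of $\psi=-p'-gp$ sum to zero. Define

$$\Phi(u)=\sum_{j\ge0}\psi(u+j)=-\sum_{j<0}\psi(u+j),$$

so that $\psi(u)=\Phi(u)-\Phi(u+1)$. For $u\ge0$, unimodality of $|p'|$ on $[0,\infty)$ gives

$$\sum_{j\ge0}|p'(u+j)|\le\int_u^\infty|p'|+\sup_{[u,\infty)}|p'|\le(2+u/\tau^2)\,p(u).$$

Also $\sum_{j\ge0}p(u+j)\le C\tau p(u)$. Using the second formula for $\Phi$ when $u<0$, and then $\Phi(u+1)=\Phi(u)-\psi(u)$, we obtain for all $u$

$$|\Phi(u)|+|\Phi(u+1)|\le C\,\Omega(u)\,p(u),\qquad\Omega(u):=1+|u|/\tau^2.$$

Let $F$ be smooth and compactly supported. For each atom $a$,

$$\int\psi(u)F(u+a)\,du=\int\Phi(u)[F(u+a)-F(u+a-1)]\,du=\int\Phi(u+1)[F(u+a+1)-F(u+a)]\,du.$$

At least one of $a\pm1$ is an atom. The integral is therefore the expectation of $F(u+r)$ multiplied by either $\eta_{a-1}(r)\Phi(u)/p(u)$ or $\eta_a(r)\Phi(u+1)/p(u)$. Averaging over $a$ and using $-p'=\psi+gp$, we get a function $\Xi$ with

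$$\mathbb EF'(u+r)=\mathbb E[(\Xi(r,u)+g(u))F(u+r)],\tag{5}$$

where $\mathbb E_r\Xi=0$, $|\Xi|\le C\Omega/v$ and $\mathbb E_r\Xi^2\le C\Omega^2/v$.

**Step 2: Moments of the score.** For $x_i\ne0$, let $u_i=\langle x_i,y\rangle/|x_i|^2$. It has standard deviation $s/|x_i|\ge1$. Apply (5) to $(r_i,u_i)$, conditionally on the other $r_j$ and on the component of $y$ orthogonal to $x_i$. Summing with the weights in (1) gives

$$\mathsf H=\mathbb E\Big[\frac{\langle x_0,y\rangle}{s^2}+\sum_ic_i\Xi_i(r_i,u_i)+\sum_ic_ig_i(u_i)\ \Big|\ \mathsf Y\Big].$$

Let $q\ge2$. The first summand has $L^q$ norm at most $\sqrt q\,\omega_0$.

For the second, we use Rosenthal's inequality (Johnson et al., 1985): independent centered variables satisfy

$$\Big\|\sum_iZ_i\Big\|_q\le Cq\Big[\Big(\sum_i\mathbb EZ_i^2\Big)^{1/2}+\Big(\sum_i\mathbb E|Z_i|^q\Big)^{1/q}\Big].$$

Apply it conditionally on $y$, then integrate over $y$ using Minkowski's inequality and $\|\Omega_i(u_i)\|_q\le C\sqrt q$. By (1), $\sum_ic_i^2/v\le\omega_0^2$ and $\sum_i|c_i|^qv^{1-q}\le\omega_0^{2q-2}\le\omega_0^q$. So this summand has norm at most $Cq^{3/2}\omega_0$.

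The third summand is an odd function of $y$ with gradient $\sum_ic_ig_i'(u_i)x_i/|x_i|^2$. We have

$$|g_i'|/|x_i|^2\le C|x_i|^{-2}e^{-2\pi^2s^2/|x_i|^2}\le C\rho,$$

so the gradient has norm at most $C\sqrt\Lambda\,|c|\,\rho\le C\zeta$. Gaussian concentration bounds the $L^q$ norm of this summand by $C\sqrt q\,s\zeta\le C\sqrt q\,\omega$.

Finally, $\mathsf H$ also equals $\mathbb E[\langle x,y\rangle/s^2\mid\mathsf Y]$, so $\|\mathsf H\|_q\le\sqrt q$. Altogether,

$$\|\mathsf H\|_q\le\min\{Cq^{3/2}\omega,\sqrt q\}\le Cq\sqrt\omega.\tag{6}$$

**Step 3: From the score to finite shifts.** Differentiate $f(\cdot-ax)^{1/q}$ in $a$ and apply Minkowski's inequality with respect to Lebesgue measure. This gives

$$q\,\|\mathsf L_a^{1/q}-1\|_q\le|a|\,\|\mathsf H\|_q.\tag{7}$$

Let $|a|\le M$. Since $\log z\le q(z^{1/q}-1)$, (6) and (7) imply $\|(\log\mathsf L_a)_+\|_q\le Cq\sqrt\omega$. Summing the exponential series yields

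$$\mathbb E\max(1,\mathsf L_a)^{t'}\le2\qquad\text{for }0\le t'\le1/(C\sqrt\omega).$$

A change of variables gives $\mathbb E\mathsf L_a^{-t}=\mathbb E\mathsf L_{-a}^{1+t}$. Since $\mathsf L$ is an average of the $\mathsf L_a$, convexity gives $\mathbb E\mathsf L^{\pm t}\le2$, after enlarging $C$. This proves the second assertion.

For the first, use $|\mathsf L_a-1|\le24\,|\mathsf L_a^{1/24}-1|\max(1,\mathsf L_a)$. Hölder's inequality, (6) and (7) give $\|\mathsf L_a-1\|_{12}\le C|a|\omega$. If $r'$ is an independent copy of $r$, then $r-r'$ is an integer, so

$$\mathbb E|r|\le\mathbb E|r-r'|\le\mathbb E(r-r')^2=2v.$$

Averaging over $a$ gives $\|\mathsf L-1\|_{12}\le Cv\omega$. ∎

## Appendix D: Proof of Corollary 1

The assumptions imply $K\to\infty$ and, since $\Delta\ge1/M$, also $\Delta^2\log K=o(\sqrt k)$.

**Part 1.** Adding noise is post-processing, so we may assume $4\pi^2s^2=\log K-3\log\log K$. Then $s\to\infty$ and $\sigma^4/k\to0$. With $m=\lfloor\kappa\rfloor$,

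$$\frac{\sigma^4}{km\rho^2}\le\frac{2s^4}{K\rho^2}=O\Big(\frac1{\log K}\Big).$$

Theorem 1 gives the claim.

**Part 2.** The function $s^2e^{-2\pi^2s^2}$ decreases for $s\ge1$, and $\Lambda/\gamma\le\kappa$. Hence

$$0\le\gamma/\Gamma-1=O(\sqrt K\,s^2\rho)=O((\log K)^{-1/2}).$$

Also $\Delta/\sigma\to0$ and $\Delta^2/\Gamma\to0$. Theorem 2 gives $\varepsilon(\alpha)\le(1+o(1))k\alpha/(4\gamma^2)$.

For the reverse inequality, take $d=1$, the target record $x=1$, and $N\ge\lambda$ other records equal to $\sqrt{\lambda/N}$. Both neighbors lie in $\mathcal X(\lambda,\kappa\lambda)$. As $N\to\infty$, the central limit theorem shows that the two row densities converge pointwise to those of $\mathcal N(0,\gamma)$ and $\mathcal N(0,\gamma)*\nu$. The ratio of the limits at the point $\sqrt\gamma\,t$ is

$$L_\infty(t)=\mathbb E_{a\sim\nu}\exp\big(at/\sqrt\gamma-a^2/(2\gamma)\big).$$

Because $M\Delta/\sqrt\gamma\to0$, we have $\gamma(L_\infty(t)-1)\to(t^2-1)/2$ for each $t$ as $k\to\infty$.

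Apply Fatou's lemma to the nonnegative quantity $\mathsf L^\alpha-1-\alpha(\mathsf L-1)$, first in $N$ and then, after multiplying by $\gamma^2$, in $k$. Since $(t^2-1)^2$ has Gaussian mean $2$,

$$\sup_N\mathbb E\mathsf L^\alpha\ge1+(1-o(1))\frac{\alpha(\alpha-1)}{4\gamma^2}.$$

Therefore $\varepsilon(\alpha)\ge(1-o(1))k\alpha/(4\gamma^2)$, which completes the proof. ∎
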